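# Ensembles That Share All Matrix Moments with the Real, Doubly Correlated Algebraic Wishart Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guhr and Schell computed the first two matrix moments of the real, doubly correlated algebraic Wishart model and asked about higher orders. We determine how much any such extension can reveal about the tail exponents of the eigenvalues. Call an orthogonally invariant ensemble a twin of the model if every matrix function of either sample covariance matrix has the same mean in both, for all correlation matrices. For $K\times N$ data with $K\le N$, the model is its only twin if $K\le2$. Now let $K\ge3$ and $D=2L-K-N>1$, where $L$ is the power of the determinant, so that the first matrix moment exists. In the model, the $k$-th largest eigenvalue has tail exponent $k(D+k)/2$. We prove that every twin has the same exponents for $k=1,2$ and exponents of at least $D+k$ for $k\ge3$. This bound is sharp: every nondecreasing sequence of exponents obeying it occurs in a twin. When $K$, $N-K$ and $D$ grow proportionally, we also construct twins in which a Chebyshev trace of high degree of the whitened data, asymptotically Gaussian in the model, is close in law to any prescribed distribution.

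*Keywords:* random matrix theory, matrix moments, algebraic heavy tails, zonal polynomials

## 1. Introduction

Sample covariance matrices are usually compared with the Gaussian model of Wishart [1], but data with heavy tails call for algebraic distributions. Guhr and Schell [2, 3] studied a real, doubly correlated model whose density is a negative power of a determinant. Statisticians know it as the matrix-variate $t$ distribution [4]. They calculated its first and second matrix moments, with a view to fixing the model from data, and closed by asking about higher orders [3].

There is general machinery for higher orders. It covers Wishart and inverse Wishart matrices [5–7], arbitrary invariant ensembles [8] and the doubly correlated Gaussian model [9, 10]. These works compute moments from a given distribution. Here we go in the opposite direction. Suppose that the results of Ref. [3] were extended to all orders, and even to all matrix functions, and that they held exactly for some unknown ensemble and all correlation matrices. We call such an ensemble a twin. What follows for its heavy tails?

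For the tail exponents we give the complete answer, provided that the first matrix moment exists. Let the data matrix be $K\times N$ with $3\le K\le N$, and put $D=2L-K-N>1$, where $L$ is the power of the determinant. The exponents of the two largest eigenvalues are determined. For the $k$-th largest, $k\ge3$, only the lower bound $D+k$ follows, although the exponent in the model is $k(D+k)/2$. We construct twins that attain all these bounds simultaneously, twins whose third eigenvalue is bounded, and twins with any nondecreasing sequence of exponents in between. We then show that, for proportionally large $K$, $N-K$ and $D$, the matrix moments do not imply the central limit theorem for traces either.

Other kinds of non-uniqueness are known. The mean resolvent of a fixed matrix plus Cauchy noise is the same for diagonal noise and for the Lorentzian ensemble [11, 12], but these additive models have no finite moments. Ensembles with the same limiting density can have different two-point functions [13] or different local statistics in the tail [14]. The supersymmetry method maps an invariant weight to one in a small superspace [15], which suggests that information is lost. We know of no earlier result that keeps all matrix moments exact at finite size and determines what remains free.

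Our starting point is the known fact that a trace of a power contains only few zonal polynomials [9, 16]. There are two new tools. One is a maximum principle for the span of these polynomials. The other is a family of differential operators that annihilate this span exactly and approximate a second derivative with respect to a single trace.

Section 2 defines twins and relates them to zonal polynomials. We treat the tails in Sec. 3 and the fluctuations in Sec. 4, and conclude in Sec. 5. One limit is calculated in the Appendix.

## 2. Determinantal Distribution, Twins and Zonal Polynomials

We define twins in Sec. 2.1 and collect facts on zonal polynomials in Sec. 2.2. In Sec. 2.3 we identify the information carried by the matrix moments.

### 2.1. Determinantal Distribution and Its Twins

Let $X$ be a real $K\times N$ matrix, and let the dagger denote the transpose. The problem is symmetric under transposition, so we assume $K\le N$. The algebraic model is

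$$w_A(X|\Sigma,\Xi)\propto{\det}^{-L}\Big(\mathbb 1+\frac1M\Xi^{-1}X^\dagger\Sigma^{-1}X\Big),\qquad D=2L-K-N, \tag{1}$$

with positive definite $\Sigma$ and $\Xi$. It is integrable for $D>-1$. The first matrix moment exists for $D>1$ and the second for $D>3$ [3].

We compare it with all ensembles $X=\sqrt M\,\Sigma^{1/2}T\,\Xi^{1/2}$ in which the law of $T$ is independent of $\Sigma,\Xi$ and unchanged by orthogonal transformations from either side. Such an ensemble is fixed by the law $\mu$ of the whitened matrix $W=TT^\dagger$. This can be any probability measure on positive semidefinite matrices that is *invariant*, by which we mean invariant under $W\to OWO^\dagger$. For the model (1),

$$\mu_A=\omega(W)\,d^*W,\qquad \omega\propto\frac{{\det}^{N/2}W}{{\det}^L(\mathbb 1+W)},\qquad d^*W=\frac{d[W]}{{\det}^{(K+1)/2}W}. \tag{2}$$

The measure $d^*W$ is preserved by all congruences $W\to\Gamma W\Gamma^\dagger$.

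Let $x_1\ge\dots\ge x_K$ be the eigenvalues of $W$. The $k$-th eigenvalue of $XX^\dagger/N$ lies between two constant multiples of $x_k$. Tail exponents therefore do not depend on $\Sigma$ and $\Xi$.

We call $\mu$ a **twin** of the model if the matrix identities

$$\langle f(XX^\dagger)\rangle_\mu=\langle f(XX^\dagger)\rangle_A,\qquad\langle f(X^\dagger X)\rangle_\mu=\langle f(X^\dagger X)\rangle_A \tag{3}$$

hold for all $\Sigma,\Xi$ and all bounded Borel functions $f$. By monotone convergence, a twin has the same matrix moments of every real order, and the same ones diverge.

We write $a\asymp b$ if $a/b$ lies between two positive constants. Until the end of Sec. 3, constants may depend on $K$, $N$ and $L$.

### 2.2. Zonal Polynomials and Near Hooks

Let $\partial$ be the matrix gradient, with entries $\frac12(1+\delta_{ij})\partial/\partial W_{ij}$. Let $Z_\lambda$ be the zonal polynomial of the partition $\lambda$, normalized so that $\prod x_i^{\lambda_i}$ has coefficient one. Put $(a)_\lambda=\prod_i(a-\frac{i-1}2)_{\lambda_i}$, with rising factorials on the right. We use the following standard facts; see Ref. [16, Chs. VI.10, VII], Ref. [17, Ch. 7] and Ref. [18, Chs. VII, XI].

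**(Z1)** The $Z_\lambda$ with at most $K$ rows are a basis of the invariant polynomials. They are unchanged by appending zero eigenvalues, and $Z_\lambda(W)\asymp\prod x_i^{\lambda_i}$ for $W\ge0$. The ratio $Z_\lambda(\mathbb 1_n)/(n/2)_\lambda$ does not depend on $n$.

**(Z2)** The Haar average of $Z_\lambda(BOWO^\dagger)$ is $Z_\lambda(B)Z_\lambda(W)/Z_\lambda(\mathbb 1)$.

**(Z3)** We have $\operatorname{tr}W^\nu=\sum_{|\lambda|=\nu}c_\lambda Z_\lambda(W)$. Here $c_\lambda$ is a nonzero multiple of $\prod(2j-i-1)$, the product running over the boxes $(i,j)\ne(1,1)$ of $\lambda$; see also Ref. [6, Eqs. (4.7)–(4.9)].

**(Z4)** The functions $W\mapsto Z_\lambda(BW)$, with $B$ symmetric, span an irreducible module $\mathcal P_\lambda$ under congruences. The space of all polynomials is the direct sum of these modules, and they are orthogonal for the product $P(\partial)Q|_{W=0}$. By Pieri's rule, multiplication by a polynomial maps $\mathcal P_\lambda$ into $\bigoplus_{\kappa\supseteq\lambda}\mathcal P_\kappa$.

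**(Z5)** For $\ell\times\ell$ matrices $S$, we have $Z_{\kappa+1^\ell}=\det S\,Z_\kappa$ and

$$\det(\partial)\,{\det}^cS\,Z_\kappa(S)=\prod_{i=1}^\ell\Big(\kappa_i+c+\frac{\ell-i}2\Big)\,{\det}^{c-1}S\,Z_\kappa(S).$$

**(Z6)** Let $a>1/2$ and $b-a>1/2$. The matrix beta distribution with these two parameters on $2\times2$ matrices $0<E<\mathbb 1$ satisfies $\langle Z_\kappa(S^{1/2}ES^{1/2})\rangle=Z_\kappa(S)(a)_\kappa/(b)_\kappa$.

By (Z3), $c_\lambda\ne0$ exactly if $\lambda_3\le1$. We call these partitions, including the empty one, **near hooks**, and put

$$\mathcal V=\bigoplus_{\lambda_3\le1}\mathcal P_\lambda,\qquad\mathcal I=\bigoplus_{\lambda_3\ge2}\mathcal P_\lambda .$$

By (Z4), $\mathcal I$ is an ideal and $\mathcal V$ is its orthogonal complement. Multiplication by $Q$ is adjoint to $Q(\partial)$. Hence $\mathcal V$ is stable under derivatives and translations, and

$$Q(\partial)F=0\qquad\text{for all }Q\in\mathcal I,\ F\in\mathcal V. \tag{4}$$

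The space $\mathcal V$ is also stable under congruences, including singular ones by continuity.

### 2.3. Information Carried by the Matrix Moments

Call an invariant signed measure $\sigma$ of compact support **null** if $\int Z_\lambda\,d\sigma=0$ for all near hooks. By (Z2) and (Z3), the average of $\operatorname{tr}(XX^\dagger)^\nu$ over both orthogonal groups is

$$M^\nu\sum_{|\lambda|=\nu}c_\lambda\frac{Z_\lambda(\Sigma)Z_\lambda(\Xi)}{Z_\lambda(\mathbb 1_K)Z_\lambda(\mathbb 1_N)}Z_\lambda(W).$$

Its integral against a null measure vanishes for all $\Sigma,\Xi$. Differentiating $\operatorname{tr}(XX^\dagger)^\nu$ with respect to $\Sigma$ in the direction $\Sigma^{1/2}H\Sigma^{1/2}$ gives $\nu\operatorname{tr}H(XX^\dagger)^\nu$, and similarly for $\Xi$. So all matrix moments of $\sigma$ vanish. As the support is compact, so do the integrals of $f(XX^\dagger)$ and $f(X^\dagger X)$. We obtain a sufficient condition.

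**(T1)** *A nonnegative measure $\mu$ is a twin if $\mu-\mu_A$ is a sum of null measures that converges in total variation.*

Conversely, let $\mu$ be a twin. Taking $\Xi=\mathbb 1$ and $f(x)=x/(M+x)$ in (3) shows that $\langle W(\mathbb 1+\Sigma W)^{-1}\rangle$ is the same as in the model. Fix $t>0$ and put $\Sigma=\mathbb 1/t+H$. Then

$$W(\mathbb 1+\Sigma W)^{-1}=R(\mathbb 1+HR)^{-1},\qquad R=W(\mathbb 1+W/t)^{-1}.$$

Since $R$ is bounded, we may expand in $H$. Thus the averages

$$\langle\operatorname{tr}(HR)^\nu\rangle=\sum_{|\lambda|=\nu}c_\lambda\frac{Z_\lambda(H)}{Z_\lambda(\mathbb 1)}\langle Z_\lambda(R)\rangle$$

agree in the two ensembles. Linear independence of the $Z_\lambda(H)$ gives a necessary condition.

**(T2)** *Every twin satisfies $\langle Z_\lambda(R)\rangle_\mu=\langle Z_\lambda(R)\rangle_A$ for all near hooks and all $t>0$.*

For $K\le2$, all partitions that occur are near hooks. Then (T2) fixes the law of the bounded matrix $R$, and the model is its only twin.

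## 3. Tails of the Individual Eigenvalues

In this section $K\ge3$ and $D>1$. We derive the bound on the tails in Sec. 3.1. To show that it is sharp, we prove a maximum principle in Sec. 3.2 and use it to produce null measures in Sec. 3.3. The construction and the final result follow in Sec. 3.4.

### 3.1. Lower Bound on the Tail Exponents

For integer powers of two $s_1\ge\dots\ge s_K$, define the cell $\mathcal C(s)=\{s_i\le x_i<2s_i\text{ for all }i\}$. Then

$$\mu_A(\mathcal C(s))\asymp\varpi(s)=\prod_{i=1}^K\frac{s_i^{(N+K+1)/2-i}}{(1+s_i)^L}. \tag{5}$$

For the upper bound, estimate the Vandermonde determinant by $\prod x_i^{K-i}$. For the lower bound, keep the ratios $x_i/s_i$ in separated subintervals of $[1,2)$ that decrease with $i$.

The $i$-th factor in (5) behaves as a positive power for $s_i\le1$ and as $s_i^{-(D+2i-1)/2}$ for $s_i\ge1$. We bound sums over cells from above by dropping the ordering, and from below by a single cell. For $t\ge1$ this gives

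$$\mu_A(x_k>t)\asymp t^{-k(D+k)/2}. \tag{6}$$

By (Z1), $Z_\lambda(R)\asymp\prod\min(x_i,t)^{\lambda_i}$. For a fixed integer $j>(D+3)/2$ and $2\le k\le K$, the same summation gives

$$\langle Z_{(j)}(R)\rangle\asymp t^{j-(D+1)/2},\qquad\langle Z_{(j,j,1^{k-2})}(R)\rangle\asymp t^{2j-D-2}. \tag{7}$$

The sums over $s_3,\dots,s_K$ stay bounded here because $(D+5)/2>1$.

By (T2), (7) holds in every twin. Markov's inequality yields

$$\mu(x_1>t)\le Ct^{-(D+1)/2},\qquad\mu(x_k>t)\le Ct^{-(D+k)}\quad(k\ge2). \tag{8}$$

For $k=1,2$ the reverse inequalities hold too. Put $z=\prod_{i\le k}\min(x_i/t,1)$. By (7), both $\langle z^j\rangle_\mu$ and $\langle z^{j+1}\rangle_\mu$ are of order $t^{-k(D+k)/2}$. Moreover,

$$\langle z^{j+1}\rangle_\mu\le\delta\langle z^j\rangle_\mu+\mu(x_k>\delta t).$$

A sufficiently small fixed $\delta$ gives $\mu(x_k>\delta t)\ge c\,t^{-k(D+k)/2}$ with $c>0$.

### 3.2. A Maximum Principle for Near Hooks

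For $W>0$, let $|F|_r(W)$ be the largest Euclidean norm of the derivatives of orders $0,\dots,r$ of $H\mapsto F(W^{1/2}HW^{1/2})$ at $H=\mathbb 1$. This quantity is covariant under congruences. We show that there are $r$ and $C$, depending only on $K$, such that

$$\frac{|F(W_0+B)|}{\det(W_0+B)}\le C\sup_{\substack{0\le B'\le B\\ \operatorname{rank}B'\le2}}\frac{|F|_r(W_0+B')}{\det(W_0+B')} \tag{9}$$

for all $F\in\mathcal V$, $W_0>0$ and $B\ge0$. It is essential that $r$ and $C$ do not depend on the degree of $F$.

By a congruence we may take $W_0=\mathbb 1$. Define the Haar average

$$G(H)=\int F(\mathbb 1+\Gamma H\Gamma^\dagger)\,dO,\qquad\Gamma=B^{1/2}O .$$

It is an invariant element of $\mathcal V$, and $G(\mathbb 1_K)=F(\mathbb 1+B)$. Let $\partial_{[\ell]}$ be the upper left $\ell\times\ell$ block of $\partial$. For $2\times2$ matrices $S$ put

$$G_\ell(S)=\big(\det(\partial_{[\ell]})\,G\big)(S\oplus0),\qquad\ell=0,3,4,\dots,K,$$

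where the empty determinant is one.

These functions separate the near hooks by length. A term $Z_\lambda$ of $G$ with at most two rows contributes only to $G_0$, and a term with $\ell\ge3$ rows only to $G_\ell$. Indeed, longer partitions vanish identically on the block, while shorter ones are annihilated according to (Z5) with $c=0$.

A near hook with $\ell\ge3$ rows is $\lambda=\kappa+1^\ell$, where $\kappa$ has at most two rows. By (Z5), $Z_\lambda$ contributes

$$\text{const}\cdot\frac{(\frac{\ell+3}2)_\kappa}{(\frac{\ell+1}2)_\kappa}Z_\kappa(S)$$

to $G_\ell$. By (Z1), $Z_\lambda(\mathbb 1_\ell)=Z_\kappa(\mathbb 1_\ell)$ and $(a)_\lambda=(a)_{1^\ell}(a+1)_\kappa$, we also have

$$Z_\lambda(\mathbb 1_K)=\text{const}\cdot\frac{(\frac K2+1)_\kappa\,(\frac\ell2)_\kappa}{(\frac\ell2+1)_\kappa\,(1)_\kappa}Z_\kappa(\mathbb 1_2).$$

Both constants are positive and depend only on $K$ and $\ell$. For at most two rows, $Z_\kappa(\mathbb 1_K)=Z_\kappa(\mathbb 1_2)(\frac K2)_\kappa/(1)_\kappa$. Consequently,

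$$G(\mathbb 1_K)=\sum_\ell(\mathcal M_\ell G_\ell)(\mathbb 1_2), \tag{10}$$

where $\mathcal M_\ell$ multiplies $Z_\kappa$ by a constant and at most three ratios $(a)_\kappa/(b)_\kappa$ with fixed $a,b\ge1$.

Choose an integer $n\ge0$ with $b+n-a>1/2$ and write

$$\frac{(a)_\kappa}{(b)_\kappa}=\frac{(a)_\kappa}{(b+n)_\kappa}\prod_{i=0}^{n-1}\frac{(b+i+1)_\kappa}{(b+i)_\kappa}.$$

The first factor is produced by the beta average (Z6). By (Z5), each other factor is produced by a multiple of ${\det}^{1-c}S\,\det(\partial)\,{\det}^cS$ with $c=b+i-\frac12$. This differential operator commutes with congruences. Therefore

$$|(\mathcal M_\ell G_\ell)(\mathbb 1_2)|\le C\sup_{0<S<\mathbb 1}|G_\ell|_{r_0}(S), \tag{11}$$

with $r_0$ and $C$ depending only on $K$.

Let $\Gamma_\ell$ consist of the first $\ell$ columns of $\Gamma$. Put $B'=\Gamma_2S\Gamma_2^\dagger\le B$ and $W'=\mathbb 1+B'$. Then $G_\ell(S)$ is the Haar average of $\big(\det(\Gamma_\ell^\dagger\partial\,\Gamma_\ell)F\big)(W')$.

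We pass to the coordinate $H$ defined by $W=W'^{1/2}HW'^{1/2}$. The derivatives in (11) become derivatives in bounded directions, because $B'\le W'$. The determinant of derivatives becomes $\det(V^\dagger\partial_HV)$ with $V=W'^{-1/2}\Gamma_\ell$. Orthonormalizing the columns of $V$ turns it into an operator with bounded coefficients times the factor

$$\det(V^\dagger V)=\frac{\det(\Gamma_\ell^\dagger\Gamma_\ell)}{\det W'}\le\frac{\det(\mathbb 1+B)}{\det W'}\qquad(\ell\ge3).$$

The equality holds because the range of $B'$ lies in that of $\Gamma_\ell$. For $\ell=0$ the factor is one and obeys the same upper bound. Together with (10) and (11), this proves (9) with $r=r_0+K$.

### 3.3. Reduction to Two Large Eigenvalues

Put $\mathcal B_c(W)=\{Y:W/c\le Y\le cW\}$. By a *kernel* we mean an invariant $C^r$ function $\theta$ supported in $\mathcal B_2(\mathbb 1)$. We smooth functions $F$ and measures $\tau$ by

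$$F^\theta(W)=\int F(Y)\,\theta(W^{-1/2}YW^{-1/2})\,d^*Y,\qquad\int F\,d(\tau*\theta)=\int F^\theta d\tau .$$

The measure $\tau*\theta$ has a density. Differentiating the kernel gives

$$|F^\theta|_r(W)\le C\int_{\mathcal B_2(W)}|F|\,d^*Y .$$

Let $F\in\mathcal V$ be invariant. Then $F^\theta\in\mathcal V$ by (Z2). If $W'$ and $W''$ lie in one cell $\mathcal C(s')$, a rotated copy of $\mathcal B_2(W')$ is contained in $\mathcal B_4(W'')$. Hence $|F^\theta|_r(W')\le C\int_{\mathcal B_4(W'')}|F|\,d^*Y$. We integrate over $W''\in\mathcal C(s')$ with respect to $\mu_A$ and use $\mu_A(\mathcal B_4(Y))\le C\omega(Y)$. This gives

$$|F^\theta|_r(W')\le\frac C{\varpi(s')}\int_{\mathcal C^*(s')}|F|\,d\mu_A, \tag{12}$$

where $\mathcal C^*(s')=\{s_i'/4\le x_i\le8s_i'\text{ for all }i\}$.

Now take a cell with $s_3\ge1$. We write $s'\prec s$ if

$$1\le s_i'\le s_i\quad(i=1,2),\qquad s_i'=\min(s_i,1)\quad(i\ge3).$$

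For $W\in\mathcal C(s)$, apply (9) to $F^\theta$ with the matrix function $W_0=\min(W,\mathbb 1)$ and $B=W-W_0$. On the range of $B$, the matrix $W_0$ is the identity. So every $W_0+B'$ in (9) lies in a cell with $s'\prec s$.

Let $\tau$ be an invariant signed measure on $\mathcal C(s)$ with total variation $\|\tau\|$, and write $\det s=\prod s_i$. By (9) and (12),

$$\Big|\int F\,d(\tau*\theta)\Big|\le\int|F|\,\beta\,d\mu_A,\qquad\beta=C\|\tau\|\sum_{s'\prec s}\frac{\det s}{\varpi(s')\det s'}\,1_{\mathcal C^*(s')}. \tag{13}$$

By the Hahn–Banach theorem, the functional on the left extends to the invariant functions in $L^1(\beta\mu_A)$ with norm at most one. We have shown:

**(T3)** *There is an invariant function $g$ with $|g|\le\beta$ such that $\tau*\theta-g\mu_A$ is null.*

We call $g$ the replacement of $\tau*\theta$. It vanishes where $x_3>8$. We also note that each matrix lies in a bounded number of the sets $\mathcal C^*(s')$.

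### 3.4. Construction and Final Result

We first remove the tail of $x_3$. Let $\chi_t(W)$ be a fixed smooth increasing function of $\operatorname{tr}W(t\mathbb 1+W)^{-1}$, equal to zero below $9/4$ and to one above $5/2$. Then $\chi_t=0$ for $x_3\le t/4K$, and $\chi_t=1$ for $x_3\ge5t$.

The function $f=\chi_t\omega$ satisfies $|f|_n\le C_n\omega$ for every $n$, uniformly in $t$. Indeed, the relevant derivatives of $\log\omega$ and of the trace are polynomials in the bounded matrices $W(\mathbb 1+W)^{-1}$ and $W(t\mathbb 1+W)^{-1}$.

Let $\Delta$ be the Laplace–Beltrami operator of the metric $\operatorname{tr}(W^{-1}dW)^2$. For large $n$, a local fundamental solution of the elliptic operator $\Delta^n$ at $\mathbb 1$ is of class $C^r$, and it is smooth away from $\mathbb 1$. Cutting it off and averaging over rotations gives kernels with $\delta_{\mathbb 1}=\Delta^n\theta_1+\theta_2$. With $\check\theta_i(H)=\theta_i(H^{-1})$, this means

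$$\chi_t\mu_A=(\Delta^nf\,d^*W)*\check\theta_1+(f\,d^*W)*\check\theta_2 .$$

We split the two measures in brackets into cells. The piece in $\mathcal C(s)$ has variation at most $C\varpi(s)$, and it vanishes unless $s_3\ge t/8K$. Let $g_1$ be the sum of all their replacements. For fixed $s'$,

$$\sum_{\substack{s\succ s'\\ s_3\ge t/8K}}\frac{\varpi(s)\det s}{\varpi(s')\det s'}\le C\sum_{\substack{s\succ s'\\ s_3\ge t/8K}}\ \prod_{i=1}^K\Big(\frac{s_i}{s_i'}\Big)^{-(D+2i-3)/2}\le Ct^{-(D+3)/2}.$$

The sum over $s_1$ converges because $D>1$. By (13), we can fix $t>32K$ so large that $|g_1|\le1/4$.

Next we add new tails. Let $\alpha_3\le\dots\le\alpha_K\le\infty$ with $\alpha_k\ge D+k$. Let $\delta_{k,z}$ be the invariant probability measure with $k$ eigenvalues equal to $z$ and the others equal to one. Put

$$\tau=\epsilon\sum_{k:\,\alpha_k<\infty}\ \sum_{z=2,4,8,\dots}z^{-\alpha_k}\delta_{k,z}.$$

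Choose a kernel $\theta_0\ge0$ of mass one. Let $g_2$ be the sum of the replacements of the terms of $\tau*\theta_0$. The cells $s'$ that occur have $s_i'=1$ for $i\ge3$, so

$$\frac1{\varpi(s')\det s'}\le C(s_1')^{(D-1)/2}(s_2')^{(D+1)/2}\le C(s_1')^D .$$

On the other hand, $\sum_{z\ge s_1'}z^{k-\alpha_k}\le C(s_1')^{-D}$. Hence $|g_2|\le C\epsilon$, which is at most $1/4$ for small $\epsilon$.

Finally, put

$$\mu=(1-\chi_t+g_1-g_2)\,\mu_A+\tau*\theta_0 .$$

The functions $g_1$ and $g_2$ are supported where $\chi_t=0$, so $\mu\ge0$. By the estimates above, $\mu-\mu_A$ is an absolutely convergent sum of null measures. Thus $\mu$ is a twin by (T1).

The first term of $\mu$ lives on $x_3\le5t$. In the second term, a large $x_k$ arises only from the $\delta_{k',z}$ with $k'\ge k$, and it is then within a factor two of $z$. Since the $\alpha_k$ are nondecreasing, the terms with $k'=k$ fix the order of the tail. Combining this with Sec. 3.1, we arrive at our first result.

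**Theorem 1.** *Let $3\le K\le N$ and $D=2L-K-N>1$.*

*(a) In every twin of the algebraic model, as $t\to\infty$,*

$$\mu(x_1>t)\asymp t^{-(D+1)/2},\qquad\mu(x_2>t)\asymp t^{-(D+2)},\qquad\mu(x_k>t)=O(t^{-(D+k)})\quad(3\le k\le K).$$

*(b) Let $\alpha_3\le\dots\le\alpha_K\le\infty$ satisfy $\alpha_k\ge D+k$. Then there is a twin with a density such that $\mu(x_k>t)\asymp t^{-\alpha_k}$ for $3\le k\le K$. Here $\alpha_k=\infty$ means that $x_k$ is bounded.*

*Both statements carry over to the eigenvalues of $XX^\dagger/N$ for all $\Sigma$ and $\Xi$.*

For example, take $D=4$, so that both matrix moments of Ref. [3] exist, and $K\ge10$. The tenth eigenvalue has tail exponent $70$ in the model. In a twin the exponent can be $14$, but no smaller.

## 4. Fluctuations of Traces

The twins of Sec. 3 differ from the model in rare events. We now change the typical fluctuations. In Sec. 4.1 we describe the matrix gradient for large dimensions, and in Sec. 4.2 we construct operators that annihilate $\mathcal V$. Section 4.3 supplies a cutoff that ensures positivity, and Sec. 4.4 gives the result.

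### 4.1. The Matrix Gradient in Large Dimensions

Fix rational numbers $p,q>1$. Put $N=pK$ and $2L=(p+q)K$, so that $D=(q-1)K$. We let $K\to\infty$ with $pK$ and $qK$ integers.

The matrix $Y=W(\mathbb 1+W)^{-1}$ forms a real Jacobi ensemble. By Ref. [19, Prop. 1.1], its empirical eigenvalue distribution converges in probability to the density

$$\frac{p+q}{2\pi}\frac{\sqrt{(y_+-y)(y-y_-)}}{y(1-y)},\qquad y_\pm=\frac{\big(\sqrt{p(p+q-1)}\pm\sqrt q\big)^2}{(p+q)^2}\in(0,1). \tag{14}$$

Let $T_m$ be the Chebyshev polynomial of the first kind. By Ref. [19, Thm. 1.3], the variable

$$\xi_m=\sqrt{\frac2m}\,\big(\operatorname{tr}T_m(\tilde Y)-\langle\operatorname{tr}T_m(\tilde Y)\rangle_A\big),\qquad\tilde Y=\frac{2Y-(y_++y_-)\mathbb 1}{y_+-y_-}, \tag{15}$$

converges in law to a standard Gaussian for each fixed $m\ge1$.

The eigenvalues of $W$ are those of a ratio of white Wishart matrices with $pK$ and $qK$ degrees of freedom. Hence they lie in a fixed compact interval $J\subset(0,\infty)$ with probability tending to one [20, Thm. II.13]. Choose a smooth $\psi_0\ge0$ that vanishes on $J$ and equals one outside a larger compact interval in $(0,\infty)$, and put $\eta_0=\operatorname{tr}\psi_0(W)$. Let $\chi$ be a smooth decreasing function, equal to one below $1/4$ and to zero above $1/2$. Then $\chi(\eta_0)$ confines the spectrum to the larger interval.

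Let $\rho$ be the image of (14) under $x=y/(1-y)$, and let $u(x)=\int\rho(dx')/(x-x')$. The relation

$$\frac x{1+x}=\frac{y_++y_-}2+\frac{y_+-y_-}4\Big(\zeta+\frac1\zeta\Big) \tag{16}$$

maps the disc $|\zeta|<1$ conformally onto the complement of the support of $\rho$ in the Riemann sphere. The Appendix shows that $u$, as a function of $\zeta$, is holomorphic and injective near the closed disc.

Let $\mathcal H$ be the space of real power series in $\zeta$ that converge near the closed disc, taken modulo constants. We give it the scalar product in which the $e_m=\zeta^m/\sqrt{2m}$ are orthonormal. A real polynomial $f$ with $f(0)=0$ is identified with $f(u)\in\mathcal H$. These polynomials form a subspace $\mathcal H_0$.

For $f\in\mathcal H_0$ we define the commuting operators $\mathcal A_f=\operatorname{tr}f(2\partial/K)$. Their adjoints with respect to $\mu_A$ are

$$\mathcal A_f^*F=\operatorname{tr}f(\nabla)(F\mathbb 1),\qquad\nabla=U_K'(W)-\frac2K\partial,\qquad U_K'(x)=\frac{p+q}{1+x}-\frac{p-1-1/K}x .$$

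To organize the powers of $K$, we call an expression

$$K^{-n}\sum_{i_1,\dots,i_n}\varphi(W,x_{i_1},\dots,x_{i_n})$$

a *matrix average* if $\varphi$ is smooth on $(0,\infty)^{n+1}$ and polynomial in $1/K$. Without the first argument we call it an *average*. Averages are bounded uniformly in $K$ when the spectrum is confined, and they converge in probability to constants.

The basic rule is

$$\frac2K\,\partial\,\varphi(W)=\frac1K\sum_i\frac{\varphi(W)-\varphi(x_i)}{W-x_i}+\frac1K\varphi'(W). \tag{17}$$

One checks it on powers and extends it by approximation. It shows that $\nabla$ preserves matrix averages.

We call $\eta$ *extensive* if it is $K$ times an average, plus a constant. Then $\partial\eta$ is a matrix average. The variables $\xi_m$, $\eta_0$ and $\eta_f=\mathcal A_f^*1$ are extensive.

Let $G$ be a smooth function, independent of $K$, of finitely many extensive variables $\eta_l$ and finitely many averages. Each time $\nabla$ differentiates $G$, it produces a factor $1/K$ for an extensive argument and $1/K^2$ for an average. The final trace supplies one factor $K$. Therefore

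$$\mathcal A_f^*G=\eta_fG-\sum_l\gamma(f,\eta_l)\frac{\partial G}{\partial\eta_l}+\frac1K\sum_\alpha b_\alpha\,\partial^\alpha G. \tag{18}$$

The last sum runs over finitely many partial derivatives of $G$, and all $\gamma(f,\eta_l)$ and $b_\alpha$ are averages. The right-hand side is again a function of the same kind, so (18) can be iterated. In the Appendix we find the limits

$$\gamma(f,\eta_{\tilde f})\to(f,\tilde f),\qquad\gamma(f,\xi_m)\to(f,e_m),\qquad\gamma(f,\eta_0)\to0. \tag{19}$$

Let $f_1,\dots,f_d\in\mathcal H_0$ be orthonormal, and write $\eta_j=\eta_{f_j}$ and $\eta=(\eta_1,\dots,\eta_d)$. We argue as in Johansson's use of loop equations [21]. For $F=\chi(\eta_0)\exp(ik\cdot\eta+ik_0\xi_m)$ we have $\langle\mathcal A_{f_j}^*F\rangle_A=0$. By (18) and (19),

$$\frac{\partial\langle F\rangle_A}{\partial k_j}=-\big(k_j+k_0(f_j,e_m)\big)\langle F\rangle_A+o(1),$$

locally uniformly in $k$. At $k=0$ we know that $\langle F\rangle_A\to\exp(-k_0^2/2)$. Hence $(\eta,\xi_m)$ converges in law to a centered Gaussian vector whose covariance is the Gram matrix of $f_1,\dots,f_d,e_m$.

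### 4.2. Operators That Annihilate the Near Hooks

The smallest partition that is not a near hook is $(2,2,2)$. By the tables in Ref. [22], its zonal polynomial is proportional to $\mathcal Z(\operatorname{tr}W,\dots,\operatorname{tr}W^5)$, where

$$\begin{aligned}\mathcal Z={}&t_1^6+15t_1^2t_2^2+30t_2^3-20t_1^3t_3-60t_1t_2t_3\\&+40t_3^2+30t_1^2t_4-60t_2t_4+24t_1t_5 .\end{aligned} \tag{20}$$

By (Z4), $Z_{(2,2,2)}(BW)$ is a combination of elements of $\mathcal I$ with coefficients polynomial in $B$. For $f\in\mathcal H_0$ we substitute the matrix polynomial $B=f(W)W^{-1}$ and obtain $Z_{(2,2,2)}(f(W))\in\mathcal I$. By (4), the operator $\mathcal Z(\mathcal A_f,\mathcal A_{f^2},\dots,\mathcal A_{f^5})$ therefore annihilates $\mathcal V$, for every $K$.

We work in the symmetric algebra over $\mathcal H$ and write $[e]$ for the generator belonging to $e$. We give it the Fock norm, in which the monomials $\prod[e_m]^{n_m}$ are orthogonal with squared norms $\prod n_m!$. For a power series $e$ put

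$$\mathcal Z_e=\mathcal Z([e],[e^2],\dots,[e^5]).$$

A *relation* is a linear combination of the $\mathcal Z_f$ with $f\in\mathcal H_0$. It has degree at most six. Replacing each $[f]$ by $\mathcal A_f$ turns a relation into an operator that annihilates $\mathcal V$.

Differentiating (20) gives $\sum_{k=2}^5k\,t_{k-1}\partial\mathcal Z/\partial t_k=0$. Thus $\mathcal Z_e$ is unchanged when a constant is added to $e$. Since $u$ is injective, Runge's theorem approximates every $e$ by real polynomials in $u$, uniformly near the closed disc. So $\mathcal H_0$ is dense in $\mathcal H$, and every $\mathcal Z_e$ is a limit of relations.

By polarization, the elements

$$\sum_\pi c_\pi\prod_{I\in\pi}[\zeta^{n_I}],\qquad n_I=\sum_{i\in I}n_i, \tag{21}$$

are limits of relations for all positive integers $n_1,\dots,n_6$. Here $\pi$ runs over the set partitions of $\{1,\dots,6\}$. The number $c_\pi$ is the corresponding coefficient in (20), divided by the number of set partitions with the same block sizes. It equals $4$ for block sizes $(5,1)$ and $0$ for a single block.

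We now average (21). Let $n_1,\dots,n_4$ be independent on $\{1,\dots,\lfloor m/5\rfloor\}$, where the value $n$ has probability $1/(n\Lambda)$ and $\Lambda\ge\log(m/5)$ is the normalization. Put $n_5=m-n_1-\dots-n_4$ and $n_6=m$. The partition $\{1,\dots,5\},\{6\}$ then contributes exactly $8m[e_m]^2$.

For any other $\pi$, let $\Pr(k)$ be the probability that $(n_I)_{I\in\pi}$ equals the vector $k$. The average of the corresponding term has squared norm at most

$$C\sum_k\Pr(k)^2\prod_Ik_I\le C\max_k\ \Pr(k)\prod_Ik_I\le\frac{Cm^2}\Lambda .$$

For the last step, note that the blocks containing $5$ or $6$ have $k_I\le2m$. The remaining blocks are independent. Each of them satisfies $\Pr(n_I=k_I)\le16/(k_I\Lambda)$, because one of its summands must be at least $k_I/4$. This gives the bound if there is such a block. If there is none and $c_\pi\ne0$, the block of $6$ contains some $i\le4$ but not $5$, and then $\Pr(k)\le1/\Lambda$.

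Dividing by $8m$, we find that $[e_m]^2$ lies within $C/\sqrt\Lambda$ of a relation. Hence, for every $\epsilon>0$ and all $m\ge m_0(\epsilon)$, there are orthonormal $f_1,\dots,f_d\in\mathcal H_0$ and a relation $P=P([f_1],\dots,[f_d])$ with

$$\|f_1-e_m\|\le\epsilon,\qquad\big\|P-[f_1]^2\big\|\le\epsilon. \tag{22}$$

### 4.3. A Cutoff Independent of the Dimension

By (18) and (19), $\mathcal A^*_{f_j}$ acts in the limit as $a_j^*=\eta_j-\partial/\partial\eta_j$ on $\mathbb R^d$, equipped with the standard Gaussian measure. We have to turn (22) into a pointwise bound, without any control on $d$. For this we use a localization of the kind familiar from Malliavin calculus.

Fix $\phi\in C_c^\infty(\mathbb R)$ and put $h(\eta_1)=(a_1^*)^2\phi(\eta_1)$. Let $\epsilon<1/2$. In this subsection constants depend only on $\phi$. Define

$$Q=\big(P(a^*)-(a_1^*)^2\big)1,\qquad\Theta=\epsilon^2+\sum_{j=0}^6\|Q^{(j)}\|^2,$$

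where $Q^{(j)}$ is the tensor of $j$-th derivatives, with its Euclidean norm.

The polynomial $Q$ has degree at most six. By (22) and the orthogonality of Hermite polynomials, $\langle Q^2\rangle\le\epsilon^2$ and $\langle\Theta\rangle\le C\epsilon^2$. Every derivative of $\Theta$ is a sum of contractions of two of the tensors $Q^{(j)}$. Hence $\|\Theta^{(j)}\|\le C\Theta$ for $j\le6$, by the Cauchy–Schwarz inequality.

Let $\chi_\epsilon$ be a fixed smooth function of $\log\Theta/\log\epsilon$ with values in $[0,1]$, equal to one for $\Theta\le\epsilon^{3/2}$ and to zero for $\Theta\ge\epsilon$. Then

$$\langle1-\chi_\epsilon\rangle\le C\sqrt\epsilon,\qquad\|\chi_\epsilon^{(j)}\|\le\frac C{|\log\epsilon|}\quad(1\le j\le6).$$

Multiplying by a sufficiently wide cutoff in $\eta$ preserves these bounds and makes the support of $\chi_\epsilon$ compact.

Put $G=\phi(\eta_1)\chi_\epsilon$. The Leibniz rule gives

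$$\big(P(a^*)-(a_1^*)^2\big)G=\sum_{j=0}^6\frac{(-1)^j}{j!}\big(Q^{(j)},G^{(j)}\big).$$

This is bounded by $C\sqrt\epsilon$, since $\Theta\le\epsilon$ on the support. Moreover, $(a_1^*)^2G-h\chi_\epsilon$ consists of derivatives of $\chi_\epsilon$ with bounded coefficients. Therefore

$$\big|P(a^*)G-h(\eta_1)\chi_\epsilon\big|\le\frac C{|\log\epsilon|}\qquad\text{on all of }\mathbb R^d. \tag{23}$$

### 4.4. Construction and Final Result

Let $\mathcal N$ be the standard Gaussian density. Take $h\in C_c^\infty(\mathbb R)$ with

$$h>-1,\qquad\int h\,\mathcal N\,d\xi=\int\xi\,h\,\mathcal N\,d\xi=0. \tag{24}$$

Then $h\mathcal N=(\phi\mathcal N)''$ for some $\phi\in C_c^\infty(\mathbb R)$, so $h$ has the form used in Sec. 4.3.

With $P$ and $G$ as above and a small $\epsilon'>0$, define

$$b=\sum_{j=1}^d\sum_{l=0}^d\big(\gamma(f_j,\eta_l)-\delta_{jl}\big)^2,\qquad g=P(\mathcal A_{f_1}^*,\dots,\mathcal A_{f_d}^*)\Big[G(\eta)\,\chi(\eta_0)\,\chi(b/\epsilon'^2)\Big].$$

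The function $g$ is invariant, smooth and compactly supported in the positive definite matrices. Since $P$ is a relation, integration by parts shows that $g\mu_A$ is null. This holds exactly, for every $K$.

On the support of the bracket, the $\eta_j$ and all averages are bounded uniformly in $K$, and $|\gamma(f_j,\eta_l)-\delta_{jl}|\le\epsilon'$. Derivatives with respect to averages, such as $b$, enter (18) only at order $1/K$. Iterating (18) therefore gives, uniformly in $W$,

$$g=\chi(\eta_0)\,\chi(b/\epsilon'^2)\,\big(P(a^*)G\big)(\eta)+O(\epsilon')+O(1/K),$$

where the first error constant does not depend on $\epsilon'$ or $K$. We choose first $\epsilon'$ small and then $K$ large. By (23),

$$|g-\tilde\chi\,h(\eta_1)|\le\frac C{|\log\epsilon|},\qquad\tilde\chi=\chi_\epsilon(\eta)\,\chi(\eta_0)\,\chi(b/\epsilon'^2)\in[0,1],$$

with $C$ depending only on $h$. As $\min h>-1$, we have $1+g>0$ for small $\epsilon$. By (T1), $(1+g)\mu_A$ is a twin.

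The last two factors of $\tilde\chi$ tend to one in probability. The Gaussian limit of Sec. 4.1 and (22) thus give

$$\limsup_{K\to\infty}\big\langle|g-h(\xi_m)|\big\rangle_A\le\frac C{|\log\epsilon|}.$$

For small $\epsilon$ and large $K$, the law of $\xi_m$ in the twin is therefore as close as we wish to $(1+h)\mathcal N$ in the weak topology.

These laws are weakly dense in all probability laws. Any law can be approximated by a density $\pi_0\in C_c^\infty$ of mean zero, since a small mass placed far away corrects the mean. Let $\chi_0$ be an even function in $C_c^\infty$ with $0\le\chi_0<1$ and $\int\chi_0\mathcal N$ close to one. Then $h\mathcal N=\pi_0\int\chi_0\mathcal N-\chi_0\mathcal N$ satisfies (24), and $(1+h)\mathcal N$ is close to $\pi_0$. This proves our second result.

**Theorem 2.** *Let $p,q>1$ be rational, let $\Pi$ be any probability law on $\mathbb R$, and let $\varepsilon>0$. There is an $m_0$ with the following property. For each $m\ge m_0$ and all sufficiently large $K$ with $pK$ and $qK$ integers, the algebraic model with $N=pK$ and $2L=(p+q)K$ has a twin with a smooth positive density in which the law of $\xi_m$ is within Lévy distance $\varepsilon$ of $\Pi$.*

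Low degrees behave differently. All partitions of size at most five are near hooks. By (T2) with $t=1$, the variances of $\xi_1$ and $\xi_2$ are therefore the same in every twin.

## 5. Conclusions

We asked what an extension of the results of Ref. [3] to all orders could establish. For $\min(K,N)\le2$, the means of all matrix functions determine the ensemble. For $\min(K,N)\ge3$ and $D>1$, they determine exactly two tail exponents. For the others they give the lower bound $D+k$ and nothing more. The probability that many eigenvalues are large together, a natural measure of collective risk, can thus be far higher than in the model even if every matrix moment agrees. In the proportional regime of Theorem 2, the Gaussian fluctuations of traces of high degree do not follow from the matrix moments either.

Matrix moments can still be used to fit parameters once the determinantal form is assumed. A complete test of that form requires other observables, and the first polynomial one is $Z_{(2,2,2)}$.

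We have not treated the range $-1<D\le1$, in which no matrix moment of positive integer order exists. We also leave open which local spacing statistics a twin can have, and whether there are twins among the Gaussian mixtures used to model non-stationarity [2].

## Appendix. Calculation of the Limiting Coefficients

Put $c=p(p+q-1)$ and $v=(\sqrt{qc}\,\zeta-p)/(p+q)$. Then (16) and the Cauchy transform become

$$x=\frac{(1+v)(p+v)}{v(q-1-v)},\qquad u=\frac{1+v}x=2p+q-1-(p+v)-\frac c{p+v}. \tag{A.1}$$

To verify the second formula, note that $p+v=\sqrt c\,(\sqrt c+\sqrt q\,\zeta)/(p+q)$. On the closed disc we therefore have

$$0<\sqrt{cy_-}\le|p+v|\le\sqrt{cy_+}<\sqrt c .$$

So the expression for $u$ is holomorphic there. It vanishes at $v=0$, which corresponds to $x=\infty$. On the upper rim of the support, $\zeta=e^{-i\vartheta}$ with $0<\vartheta<\pi$, its imaginary part is

$$-\frac{\sqrt{qc}\,\sin\vartheta}{(p+q)x}=-\pi\rho(x),$$

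by (14). Hence it is the Cauchy transform of $\rho$.

The map $z\mapsto z+c/z$ is injective for $0<|z|<\sqrt c$. Thus $u$ is injective near the closed disc. The boundary values $u_\pm$ belong to the two roots $v$ of the first equation in (A.1). Adding them gives $u_++u_-=U'$, where $U'=\lim U_K'$.

We replace the eigenvalue sums in a matrix average by integrals over $\rho$, and $1/K$ by zero. By (17), $\nabla$ then becomes

$$\nabla_0\varphi(x)=U'(x)\varphi(x)-\int\frac{\varphi(x)-\varphi(x')}{x-x'}\rho(dx').$$

Since $u_++u_-=U'$, we have $\int\nabla_0\varphi\,d\rho=0$ for every smooth $\varphi$.

On the support of $\rho$, put $\varphi_k=(u_+^{k+1}-u_-^{k+1})/(u_+-u_-)$. The Cauchy transform of $\varphi_k\rho$ is $u^{k+1}$. Therefore

$$\int\frac{\varphi_k(x)-\varphi_k(x')}{x-x'}\rho(dx')=\varphi_ku_+-u_+^{k+1}=u_+u_-\varphi_{k-1}, \tag{A.2}$$

and induction gives $\nabla_0^k1=\varphi_k$.

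For $f(x)=x^k$, the coefficient in (18) is

$$\gamma(f,\eta)=\frac2K\sum_{j=0}^{k-1}\operatorname{tr}\nabla^{k-1-j}\big((\partial\eta)\,\nabla^j\mathbb 1\big).$$

Let $\psi'(x)$ be the limit of the matrix average $\partial\eta$. Only $j=k-1$ survives in the limit, because $\int\nabla_0\varphi\,d\rho=0$. This term tends to $2\int\psi'\varphi_{k-1}d\rho$. By linearity,

$$\gamma(f,\eta)\to-\frac2\pi\int\operatorname{Im}f(u_+(x))\,\psi'(x)\,dx\qquad(f\in\mathcal H_0),$$

where the integral runs over the support of $\rho$. If $\psi=2\operatorname{Re}e(\zeta)$ on the support, with $e\in\mathcal H$, this limit equals $(f,e)$. Indeed, the monomials $\zeta^k$ and $\zeta^j$ give

$$\frac2\pi\int_0^\pi2j\sin k\vartheta\,\sin j\vartheta\,d\vartheta=2j\,\delta_{jk}.$$

It remains to identify $\psi$ in the three cases of (19). For $\eta_0$ it vanishes on the support. For $\xi_m$ it equals $2\operatorname{Re}e_m$. For $\eta=\operatorname{tr}\nabla^k\mathbb 1$, it is the first variation of $\int\nabla_0^k1\,d\rho$ with respect to $\rho$, at fixed $U'$. Only the outer integral and the leftmost $\nabla_0$ contribute, again because $\int\nabla_0\varphi\,d\rho=0$. By (A.2),

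$$\psi=\varphi_k-u_+u_-\varphi_{k-2}=u_+^k+u_-^k .$$

Hence $\psi=2\operatorname{Re}\tilde f(u_+)$ for $\eta_{\tilde f}$, which completes the proof of (19).
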